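# A SHORT PROOF OF THE SPHERICAL SECTION CONDITION FOR NUCLEAR NORM RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nuclear norm minimization is the standard convex method for finding a low-rank matrix from linear measurements. Dvijotham and Fazel proved that it recovers every matrix of small rank when the nullspace of the measurement operator has the *spherical section* property. We prove their theorem using only the singular value decomposition and the Cauchy–Schwarz inequality. The proof tests the nuclear norm against one explicit matrix. It needs neither the auxiliary optimization problem of the original proof nor the singular value perturbation theorem behind its later simplification, and it reaches the optimal constant. The robust and Gaussian recovery theorems follow.

*Index Terms*— Low-rank recovery, nuclear norm, spherical section property

## 1. INTRODUCTION

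Let $X_0\in\mathbf R^{m\times n}$, $m\le n$, be observed through a linear map $\mathcal A:\mathbf R^{m\times n}\to\mathbf R^p$. When $X_0$ has low rank, one would like to reconstruct it by solving

$$\begin{array}{ll}\text{minimize}&\operatorname{rank}(X)\\ \text{subject to}&\mathcal A(X)=\mathcal A(X_0).\end{array}\tag{1}$$

Since this is NP-hard, one solves instead

$$\begin{array}{ll}\text{minimize}&\|X\|_*\\ \text{subject to}&\mathcal A(X)=\mathcal A(X_0),\end{array}\tag{2}$$

where $\|X\|_*$ is the sum of the singular values. The main theorem of Dvijotham and Fazel [1, Theorem 2.1] guarantees that (2) returns $X_0$ if $r=\operatorname{rank}(X_0)$ satisfies

$$r<\min\left(\frac{3m}{4}-\sqrt{\frac{9m^2}{16}-\frac{m\Delta}{4}},\ \frac m2\right),\tag{3}$$

and in particular if $r<\Delta/6$. Here $\Delta$ is the spherical section parameter, defined below. Their proof applies a pinching inequality for block matrices and then maximizes a ratio of norms over a nonconvex set. The bound on that maximum is deferred to a separate manuscript.

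The simplest earlier proof that we know is due to Oymak, Mohan, Fazel and Hassibi [2]. They improved the condition to $r<\Delta/4$, matching the vector case [3], by reducing matrices to vectors with Mirsky's inequality $\sum_i|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_*$. This reduction remains in use; see [4, Lemma 19]. It is short because Mirsky's inequality carries the matrix content. The elementary route to that inequality (see [5]) passes to symmetric dilations, splits the perturbation into positive and negative parts, and applies Weyl's monotonicity theorem, which comes from the min-max principle.

A second approach uses the subgradients of the nuclear norm [6], as in matrix completion [7]. By combining this idea with pinching, Fuchs et al. [8, Lemma 2.2] extended a lemma of [9] and bounded the ratio of nuclear to Frobenius norm on descent directions by $(1+\sqrt2)\sqrt r$. That covers $r<\Delta/6$, but not all of (3).

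This paper gives a direct proof for the whole range $r<\Delta/4$. The threshold belongs to [2], and our contribution is the argument. We also use a subgradient. The customary choice takes a corner block of the error and then forms the polar factor of that block. We reverse the order: *form the polar factor of the whole error, and then take its corner block*. The only estimate left is that the rows and columns of a contraction have length at most one. We are not aware of an earlier use of this choice.

Section 2 proves exact and robust recovery without citing any result beyond the SVD and Cauchy–Schwarz. Section 3 deduces the Gaussian theorem of [1].

**Definition** $\mathrm{Null}(\mathcal A)$ has the *$\Delta$-spherical section property* if $\|Z\|_*\ge\sqrt\Delta\,\|Z\|_F$ whenever $\mathcal A(Z)=0$.

## 2. EXACT RECOVERY FROM THE SPHERICAL SECTION PROPERTY

Write $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and call a matrix a *contraction* if its operator norm is at most one. If $Y=\sum_i\sigma_iu_iv_i^T$ is an SVD and $S$ is a contraction, then

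$$\langle S,Y\rangle=\sum_i\sigma_i\,u_i^TSv_i\le\|Y\|_*.\tag{4}$$

Equality holds for the contraction $S=\sum_iu_iv_i^T$, the *polar factor* of $Y$.

**Theorem 2.1** *Let $\mathrm{Null}(\mathcal A)$ have the $\Delta$-spherical section property, and let $X_0$ have rank $r$.*

*(a) If $r<\Delta/2$, then $X_0$ is the only solution of (1).*

*(b) If $r<\Delta/4$, then $X_0$ is the only solution of (2).*

**Proof** (a) We argue as in [1]. If $X_0+Z$ is feasible and has rank at most $r$, then $\operatorname{rank}(Z)\le2r$. Hence $\sqrt\Delta\,\|Z\|_F\le\|Z\|_*\le\sqrt{2r}\,\|Z\|_F$, which forces $Z=0$.

(b) We show that for every $X$ of rank $r$ and every $Z$,

$$\|X+Z\|_*\ \ge\ \|X\|_*+\|Z\|_*-2\sqrt r\,\|Z\|_F.\tag{5}$$

Choose orthonormal bases in which $X$ is diagonal, with its $r$ positive singular values first. Let $W$ be the polar factor of $Z$. Partition it so that $W_{11}$ is $r\times r$, and define $S$ by

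$$W=\begin{bmatrix}W_{11}&W_{12}\\W_{21}&W_{22}\end{bmatrix},\qquad S=\begin{bmatrix}I_r&0\\0&W_{22}\end{bmatrix}.$$

Both diagonal blocks of $S$ are contractions, so $S$ is one too. Also $\langle S,X\rangle=\|X\|_*$. Since $\|W_{11}-I_r\|_F^2\le2r+2\|W_{11}\|_F^2$,

$$\|W-S\|_F^2\ \le\ 2r+\left\|\begin{bmatrix}W_{11}&W_{12}\end{bmatrix}\right\|_F^2+\left\|\begin{bmatrix}W_{11}\\W_{21}\end{bmatrix}\right\|_F^2\ \le\ 4r,\tag{6}$$

because the two matrices shown consist of $r$ rows and $r$ columns of $W$, each of length at most one. By (4) and Cauchy–Schwarz,

$$\begin{aligned}\|X+Z\|_*\ \ge\ \langle S,X+Z\rangle&=\|X\|_*+\|Z\|_*-\langle W-S,Z\rangle\\&\ge\|X\|_*+\|Z\|_*-2\sqrt r\,\|Z\|_F,\end{aligned}$$

which is (5). For nonzero $Z\in\mathrm{Null}(\mathcal A)$ we conclude that

$$\|X_0+Z\|_*-\|X_0\|_*\ \ge\ (\sqrt\Delta-2\sqrt r)\,\|Z\|_F\ >\ 0.\qquad∎$$

This contains [1, Theorem 2.1] in full. Indeed, isolating the square root in (3) and squaring gives $\Delta>6r-4r^2/m$, and the right side is at least $4r$ since $r<m/2$.

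No smaller constant can replace 4 in all dimensions. For $m=n>r\ge1$, let the nullspace be spanned by $Z=\operatorname{diag}((m-r)I_r,\ rI_{m-r})$. It has the spherical section property with $\Delta=4r(1-r/m)$. Yet $X_0=-\operatorname{diag}((m-r)I_r,\ 0)$ and $X_0+Z$ have the same nuclear norm.

Inequality (5) also handles matrices that are only close to having low rank.

**Theorem 2.2** *Let $\mathrm{Null}(\mathcal A)$ have the $\Delta$-spherical section property, and let $k<\Delta/4$. Let $X_0$ be any matrix and $X_0^k$ a best approximation to it of rank at most $k$. Then every solution $X^*$ of (2) satisfies*

$$\|X^*-X_0\|_*\le\frac{2}{1-2\sqrt{k/\Delta}}\,\|X_0-X_0^k\|_*.$$

**Proof** Put $Z=X^*-X_0$ and $R=X_0-X_0^k$. By (5) and the spherical section property,

$$\|X_0^k+Z\|_*\ge\|X_0^k\|_*+\bigl(1-2\sqrt{k/\Delta}\bigr)\|Z\|_*.$$

On the other hand, $X_0^k+Z=X^*-R$ and $\|X^*\|_*\le\|X_0\|_*$, so

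$$\|X_0^k+Z\|_*\le\|X_0\|_*+\|R\|_*\le\|X_0^k\|_*+2\|R\|_*.$$

Comparing the two bounds proves the claim. ∎

The constant is that of [2, Theorem 2]. For $c>2$, it is at most $c$ whenever $k\le\Delta(c-2)^2/(4c^2)$. This contains [1, Theorem 2.2], which has $6c^2$ in the denominator and a further restriction on $k$.

## 3. PROBABILISTIC ANALYSIS FOR GAUSSIAN OPERATORS

For completeness, we now derive the guarantee for random operators. The method in this section is that of [1], which builds on [10]. We shorten it by comparing increments, which avoids an auxiliary Gaussian variable, and by reading the mean and the Lipschitz constant from one formula. As in [1], the outside tools are Gaussian comparison and concentration.

*Gordon's comparison theorem* [11]. Let $(P_{ij})$ and $(Q_{ij})$ be finite centered Gaussian processes. Suppose that $E(P_{ij}-P_{i'j'})^2\le E(Q_{ij}-Q_{i'j'})^2$ for all indices, with equality when $i=i'$. Then $E\min_i\max_jP_{ij}\ge E\min_i\max_jQ_{ij}$.

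*Gaussian concentration* [12]. If $f$ is an $L$-Lipschitz function of a standard Gaussian vector, then $\Pr(f\le Ef-t)\le e^{-t^2/(2L^2)}$ for $t>0$.

Let $M\ge1$, and let $G,G^1,\dots,G^M$ be independent $m\times n$ matrices with iid $\mathcal N(0,1)$ entries. For $v\in\mathbf R^M$, write $Z_v=\sum_kv_kG^k$.

**Lemma 3.1** *Let $\beta\ge0$ and $L=\sqrt m+\beta$, and suppose that*

$$t:=E\|G\|_*-\beta\sqrt{mn}-L\sqrt M>0.$$

*Then, with probability at least $1-e^{-t^2/(2L^2)}$, we have $\|Z_v\|_*>\beta\|Z_v\|_F$ for all $v\ne0$.*

**Proof** Let $v$ range over unit vectors, $Y$ over matrices with $\|Y\|_F=1$, and $W$ over contractions. Put $B=W-\beta Y$, so that $\|B\|_F\le L$. By (4),

$$f:=\min_v\bigl(\|Z_v\|_*-\beta\|Z_v\|_F\bigr)=\min_{v,Y}\max_W\,\langle Z_v,B\rangle.$$

Each $P=\langle Z_v,B\rangle$ is a linear function of $(G^1,\dots,G^M)$ of norm $\|B\|_F\le L$. Hence $f$ is $L$-Lipschitz.

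Let $Q=\langle G,B\rangle+L\langle g,v\rangle$, where $g\in\mathbf R^M$ is an independent standard Gaussian vector. With primes denoting a second choice of indices,

$$\begin{aligned}E(P-P')^2&=\|B-B'\|_F^2+\langle B,B'\rangle\,\|v-v'\|_2^2,\\E(Q-Q')^2&=\|B-B'\|_F^2+L^2\,\|v-v'\|_2^2.\end{aligned}$$

The first is at most the second, with equality when $v=v'$. Thus Gordon's theorem applies with $i=(v,Y)$ and $j=W$ restricted to finite nets. Its conclusion passes to the full compact index sets, since both processes are Lipschitz in the indices with integrable Lipschitz constants. Therefore

$$Ef\ \ge\ E\|G\|_*-\beta E\|G\|_F-L\,E\|g\|_2\ \ge\ t,$$

and concentration gives $\Pr(f\le0)\le e^{-t^2/(2L^2)}$. ∎

### 3.1. Recovery guarantee

**Theorem 3.2** *Let $m=\gamma n\le n$ and $p=\mu n^2$, and let the matrix of $\mathcal A$ have iid $\mathcal N(0,1)$ entries. Let $\psi$ satisfy $E\|G\|_*\ge\psi n^{3/2}$. Suppose that $\alpha,\kappa>0$ satisfy $\psi-\sqrt{\alpha\gamma}-\kappa>0$ and*

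$$\mu>\gamma-\left(\frac{\psi-\sqrt{\alpha\gamma}-\kappa}{1+\sqrt\alpha}\right)^2.$$

*Then, with probability at least*

$$1-\exp\left(-\frac{\kappa^2n^2}{2(1+\sqrt\alpha)^2}\right),$$

*every $X_0$ of rank at most $\alpha n/4$ is the only solution of its problem (2).*

**Proof** If $p\ge mn$, then $\mathcal A$ is almost surely injective. Otherwise put $M=mn-p=(\gamma-\mu)n^2$. Both $\mathrm{Null}(\mathcal A)$ and the span of $G^1,\dots,G^M$ are rotation-invariant random subspaces, almost surely of dimension $M$. They therefore have the same law.

Apply Lemma 3.1 with $\beta=\sqrt{\alpha n}$. Then $L\le(1+\sqrt\alpha)\sqrt n$, and the hypotheses give

$$t\ \ge\ n^{3/2}\Bigl(\psi-\sqrt{\alpha\gamma}-(1+\sqrt\alpha)\sqrt{\gamma-\mu}\Bigr)\ >\ \kappa n^{3/2}.$$

So, with the stated probability, $\|Z\|_*>\sqrt{\alpha n}\,\|Z\|_F$ for all nonzero $Z\in\mathrm{Null}(\mathcal A)$. For such $Z$, inequality (5) gives $\|X_0+Z\|_*>\|X_0\|_*$ whenever $\operatorname{rank}(X_0)\le\alpha n/4$. ∎

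The quantity $c_*\Psi(\gamma)$ in [1] is by its definition an admissible value of $\psi$. Theorem 3.2 thus contains [1, Theorem 3.3], with the same probability and with $\alpha n/4$ in place of $\alpha n/6$.

## 4. CONCLUSIONS AND FUTURE WORK

Exact and robust recovery under the spherical section property both reduce to the row and column count (6). Geometrically, that count says that every contraction lies within Frobenius distance $2\sqrt r$ of the subdifferential of the nuclear norm at any matrix of rank $r$. It replaces the pinching inequality and both auxiliary optimization problems of [1], as well as the use of Mirsky's inequality in [2].

Mirsky's inequality also yields a necessary and sufficient nullspace condition (see [2, Lemma 4]), which our argument neither uses nor reproves. It would be interesting to know whether an equally direct choice of subgradient gives good constants for tensor nuclear norms, where there is no general reduction to singular values.
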